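# A Short Analysis of Stochastic Linear Optimization under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Dani, Hayes and Kakade [2008] showed that the optimistic least squares algorithm has regret $O^*(n\sqrt T)$ on every compact decision set in $\mathbb R^n$, and polylogarithmic regret when the extremal decisions are separated by a gap. The shortest proofs we know bound the estimation error by a Gaussian mixture of supermartingales, or by a regret theorem for online regression. They then bound the regret by a separate potential lemma.

We prove both upper bounds from one calculation in one dimension, for the original algorithm and with the original constants. In suitable coordinates, a round changes only one coordinate of the estimate. The formula for that change already contains a negative square that offsets the noise, and the same coordinates give the regret of the round.

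We also prove the matching $\Omega(n\sqrt T)$ lower bound, on the original product of circles, by one integration by parts. We obtain the original constant $1/10$ whenever $T\ge n^2/11$. A restriction of this order is necessary.

## 1 Introduction

In the multi-armed bandit problem of Robbins [1952], a learner repeatedly selects one of several options and sees a noisy cost for that option alone. When the options are too numerous to try individually, their costs must be related if learning is to be possible. Auer [2003] studied the case in which the options are vectors and the expected cost is an unknown linear function. He proposed estimating this function by least squares and acting optimistically.

Dani, Hayes and Kakade [2008], henceforth DHK, showed that this rule is optimal up to logarithmic factors. The obstacle is that each decision depends on earlier noise, so fixed-design regression theory does not apply. Their theorem is now textbook material [Lattimore and Szepesvári, 2020, Chapters 19–20]. This paper gives a more elementary proof of it.

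### 1.1 Summary of Results and Comparison to Previous Work

The upper bounds rest on two claims: the confidence ellipsoids contain the true cost vector, and the sum of squared regrets is small while they do. This outline is due to DHK, and we keep it. The following are the main existing proofs of the first claim.

- **Freedman's inequality.** DHK derive a recursion for the error from the matrix inversion lemma and discard a negative term. The variance of what remains depends on the error itself. They resolve this circularity with a stopped martingale, Freedman's inequality and an induction.
- **Mixtures.** Abbasi-Yadkori et al. [2011], following de la Peña et al. [2004], attach a supermartingale to every vector in $\mathbb R^n$. They average this family against a Gaussian measure and evaluate the integral. This is the standard short proof.
- **Online regression.** Abbasi-Yadkori et al. [2012], Clerico et al. [2025] and Chen et al. [2026, Section 5] convert the regret bound of an auxiliary forecaster into a confidence bound. The probabilistic step is short, but it relies on a regret theorem such as that of Vovk [2001] and Azoury and Warmuth [2001].

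In each case, the second claim is then obtained from the elliptical potential lemma, which bounds a sum of truncated widths.

Our first simplification is to reduce each round to one dimension. The change in the squared error becomes
$$\frac{(u+w\eta)^2}{1+w^2}-u^2,$$
where $\eta$ is the noise and $u,w$ are numbers determined by the past. Expanding the square bounds the exponential moment of the error directly. There is no family of martingales, integration, covering, auxiliary forecaster, matrix inversion lemma or stopping time.

Second, the same coordinates bound the squared regret of the round. Error and regret are both charged to the relative increase of one determinant, and these charges telescope. A single lemma (Lemma 4.3) thus does the work of both the self-normalized inequality and the elliptical potential lemma.

Several ingredients are old. The error recursion and its comparison with a log determinant go back to Lai and Wei [1982]. Offsetting a linear noise term by a negative square is the mechanism of the online regression proofs, which are the closest to ours. Our coefficient $a_t$ carries the same shrinkage factor as the Vovk–Azoury–Warmuth forecast. Janz [2026] also verifies a self-normalized supermartingale one step at a time, for a more delicate Bennett-type potential. Our contribution to the upper bounds is the reduction of the whole analysis to one scalar calculation. We claim no new concentration inequality.

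Third, we shorten the lower bound. DHK condition on two candidate cost vectors, track the posterior bias, apply Freedman's inequality again, and sketch the passage from $n=2$ to general $n$. Rusmevichientong and Tsitsiklis [2010] analyze a Gaussian posterior on a different instance. The proofs of Lattimore and Szepesvári [2020, Chapter 24] choose the cost vectors as a function of $T$, which the DHK theorem does not allow.

We treat the DHK instance in all even dimensions at once, using the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. That inequality was applied to bandits by Goldenshluger and Zeevi [2009]. The idea of bounding Fisher information by past regret appears in Keskin and Zeevi [2014] for pricing, and in Liu et al. [2026] for quantum linear bandits. On a product of circles the argument is especially short: the angles are global coordinates, there is no boundary, and the uniform prior contributes no information term.

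### 1.2 The Price of a Shorter Proof

Nothing is lost in the upper bounds of DHK. The proof also permits smaller ellipsoids, which give regret $O(n\sqrt T\log T)$ at a fixed confidence level. This is the order obtained by Abbasi-Yadkori et al. [2011]. Their confidence bound has better constants and covers unbounded sub-Gaussian noise, whereas we work with bounded costs, as DHK do.

The lower bound $n\sqrt T/10$ is stated by DHK for every $T\ge1$, but it is false for $T<n^2/25$. We prove it for $T\ge n^2/11$. Between these two thresholds we obtain only the constant $1/14$.

## 2 Preliminaries

Let $D\subset\mathbb R^n$ be compact and span $\mathbb R^n$. In round $t$ the learner picks $x_t\in D$, measurable with respect to the history $\mathcal H_t$, and observes a cost $\ell_t\in[-1,1]$. There is an unknown vector $\mu$, with $|\mu\cdot x|\le1$ on $D$, such that $\mathbb E(\ell_t\mid\mathcal H_t)=\mu\cdot x_t$. The noise $\eta_t=\ell_t-\mu\cdot x_t$ therefore satisfies
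$$\mathbb E(\eta_t\mid\mathcal H_t)=0,\qquad|\eta_t|\le2.$$
Let $x^*$ minimize $\mu\cdot x$ over $D$. The instantaneous and cumulative regrets are
$$r_t=\mu\cdot x_t-\mu\cdot x^*\in[0,2],\qquad R_T=\sum_{t=1}^Tr_t.$$

The learner is given a *barycentric spanner* [Awerbuch and Kleinberg, 2004]. This is a basis $b_1,\dots,b_n\in D$ in which every point of $D$ has all its coordinates in $[-1,1]$.

We write $v^\dagger$ for the transpose and $\|v\|_A^2=v^\dagger Av$. The notation $O^*$ hides logarithmic factors.

## 3 Main Results

### 3.1 The Algorithm

Fix $0<\delta<1$. In round $t$, the algorithm ConfidenceEllipsoid computes
$$A_t=\sum_{i=1}^nb_ib_i^\dagger+\sum_{s<t}x_sx_s^\dagger,\qquad \widehat\mu_t=A_t^{-1}\sum_{s<t}\ell_sx_s,\qquad B_t=\{\nu:\|\nu-\widehat\mu_t\|_{A_t}^2\le\beta_t\},$$
and plays
$$x_t\in\operatorname*{argmin}_{x\in D}\ \min_{\nu\in B_t}\ \nu\cdot x.$$

A point of $D$ is *extremal* if it is not a proper convex combination of other points of $D$. As in DHK, the minimizer played is taken to be extremal. Only Theorem 3.1 uses this convention. The Appendix shows that it can always be met and cannot be dropped.

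We allow any nonnegative, nondecreasing sequence $(\beta_t)$ such that
$$\beta_t\ \ge\ 8\ln\frac{t^{n+2}}{\delta}=8\big(n\ln t+\ln(t^2/\delta)\big)\qquad\text{for }t\ge2.\tag{1}$$
This includes the choice made by DHK,
$$\beta_t=\max\Big(128\,n\ln t\,\ln(t^2/\delta),\ \big(\tfrac83\ln(t^2/\delta)\big)^2\Big),\tag{2}$$
because $y+z\le4yz$ whenever $y,z\ge1/2$.

### 3.2 Upper Bounds

The *gap* $\Delta$ is the infimum of $\mu\cdot x-\mu\cdot x^*$ over the extremal points $x$ that are not optimal.

**Theorem 3.1 (Problem Dependent Upper Bound).** *If $\Delta>0$, then ConfidenceEllipsoid satisfies*
$$\operatorname{Prob}\Big(\forall T\ge2,\ \ R_T\le\frac{8n\beta_T\ln T}{\Delta}\Big)\ge1-\delta.$$

**Theorem 3.2 (Problem Independent Upper Bound).** *Whatever the gap, ConfidenceEllipsoid satisfies*
$$\operatorname{Prob}\Big(\forall T\ge2,\ \ R_T\le\sqrt{8nT\beta_T\ln T}\Big)\ge1-\delta.$$

With the choice (2), these are the two upper bounds of DHK. Their requirement that $T$ be sufficiently large becomes $T\ge2$; at $T=1$ both right-hand sides vanish. With equality in (1) and $\delta$ fixed, the bounds improve to $O(n^2\log^2T/\Delta)$ and $O(n\sqrt T\log T)$.

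### 3.3 Lower Bounds

For even $n$, let $D_n\subset\mathbb R^n$ be the product of $n/2$ unit circles.

**Theorem 3.3 (Lower Bound).** *Draw $\mu$ uniformly from $D_n/n$. Suppose that, given $\mu$ and the past, the cost of $x_t\in D_n$ is $\pm1$ with mean $\mu\cdot x_t$. Then, for every algorithm and every $T\ge1$,*
$$\mathbb E R_T\ \ge\ \frac{nT}{2n+2\sqrt{8T/3}}.$$
*In particular, $\mathbb ER_T\ge\frac1{10}n\sqrt T$ if $T\ge n^2/11$, and $\mathbb ER_T\ge T/3$ otherwise.*

For $n=2$ this gives $n\sqrt T/10$ at every horizon. In general a condition on $T$ is unavoidable. Playing a fixed point has expected regret $T/2$, which is less than $n\sqrt T/10$ when $T<n^2/25$. Rusmevichientong and Tsitsiklis [2010] also note that the original statement needed correction, and that a corrected version was later supplied.

## 4 Upper Bound Analysis

The definitions of $A_t$ and $\widehat\mu_t$ give the update rules
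$$A_{t+1}=A_t+x_tx_t^\dagger,\qquad A_{t+1}(\widehat\mu_{t+1}-\mu)=A_t(\widehat\mu_t-\mu)+\eta_tx_t.\tag{3}$$

We are free to change coordinates by any invertible matrix $P$. Decisions transform as $x\mapsto Px$, cost vectors as $\nu\mapsto(P^\dagger)^{-1}\nu$, and matrices as $A\mapsto PAP^\dagger$. This preserves (3), the costs $\nu\cdot x$, the norms $\|\nu\|_A$, and ratios of determinants.

By default, we take the spanner to be the standard basis. Then $A_1=I$, and both $D$ and $\mu$ lie in $[-1,1]^n$.

The two claims from the Introduction are as follows.

**Theorem 4.1 (Confidence).** *With probability at least $1-\delta$, we have $\mu\in B_t$ for all $t\ge2$.*

**Theorem 4.2 (Sum of Squares Regret Bound).** *If $T\ge2$ and $\mu\in B_t$ for $2\le t\le T$, then*
$$\sum_{t=1}^Tr_t^2\le8n\beta_T\ln T.$$

*Proof of Theorems 3.1 and 3.2.* On the event of Theorem 4.1, the bound of Theorem 4.2 holds for all $T\ge2$. Since $x_t$ is extremal, either $r_t=0$ or $r_t\ge\Delta$. Hence $R_T\le\sum_tr_t^2/\Delta$ when $\Delta>0$, which gives Theorem 3.1. The Cauchy–Schwarz inequality $R_T^2\le T\sum_tr_t^2$ gives Theorem 3.2. $\square$

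### 4.1 One Round in One Dimension

Define the $\mathcal H_t$-measurable quantities
$$Z_t=\|\widehat\mu_t-\mu\|_{A_t}^2,\qquad q_t=1-\frac{\det A_t}{\det A_{t+1}},\qquad a_t=(1-q_t)\,(\widehat\mu_t-\mu)\cdot x_t.$$
None of them depends on the coordinates, and $\mu\in B_t$ exactly when $Z_t\le\beta_t$.

Using $1-y\le-\ln y$, and then the AM–GM inequality for the eigenvalues of $A_t$, we get
$$\sum_{s<t}q_s\ \le\ \ln\det A_t\ \le\ n\ln\frac{\operatorname{trace}A_t}{n}\ \le\ n\ln t.\tag{4}$$
The next lemma charges both error and regret to this sum.

**Lemma 4.3.** *In every round, $q_t\ge0$ and*

(a) $Z_{t+1}-Z_t\le2a_t\eta_t-a_t^2+4q_t$;

(b) *if $\mu\in B_t$, then* $r_t^2\le4(\beta_t+1)\,q_t$.

*Proof.* Apply $A_t^{-1/2}$ followed by an orthogonal map, so that $A_t=I$ and $x_t=(w,0,\dots,0)$ with $w\ge0$. Let $u$ be the first coordinate of $\widehat\mu_t-\mu$. Then
$$A_{t+1}=\operatorname{diag}(1+w^2,1,\dots,1),\qquad q_t=\frac{w^2}{1+w^2},\qquad a_t=\frac{wu}{1+w^2}.$$

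(a) By (3), the round replaces $u$ by $(u+w\eta_t)/(1+w^2)$ and leaves the other coordinates of the error unchanged. Therefore
$$Z_{t+1}-Z_t=\frac{(u+w\eta_t)^2}{1+w^2}-u^2=2a_t\eta_t-(1+w^2)a_t^2+q_t\eta_t^2.$$
The claim follows from $w^2\ge0$ and $\eta_t^2\le4$.

(b) In these coordinates, $B_t$ is a Euclidean ball of radius $\sqrt{\beta_t}$. Since it contains $\mu$, the choice of $x_t$ provides $\nu\in B_t$ with $\nu\cdot x_t\le\mu\cdot x^*$. Thus
$$r_t\le(\mu-\nu)\cdot x_t\le2\sqrt{\beta_t}\,w.$$
Together with $0\le r_t\le2$, this gives $r_t^2+w^2r_t^2\le4\beta_tw^2+4w^2$. Divide by $1+w^2$. $\square$

### 4.2 Proof of Theorem 4.2

Use $r_1^2\le4$ for the first round and Lemma 4.3(b) for the others. By (4),
$$\sum_{t=1}^Tr_t^2\le4+4(\beta_T+1)\,n\ln(T+1).$$
For $T\ge2$ we have $\ln(T+1)\le1.6\ln T$ and $4\le6n\ln T$. The right-hand side is therefore at most $(6.4\beta_T+12.4)\,n\ln T$. This is at most $8n\beta_T\ln T$, because (1) gives $\beta_T\ge8$. $\square$

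### 4.3 Proof of Theorem 4.1

We use the chord bound of Hoeffding [1963]. By convexity, $e^{\lambda\eta}\le\cosh2\lambda+\frac\eta2\sinh2\lambda$ for all real $\lambda$ and $|\eta|\le2$. Taking $\lambda=a_t/4$ and using $\cosh y\le e^{y^2/2}$ gives
$$\mathbb E\big(e^{a_t\eta_t/4}\mid\mathcal H_t\big)\le\cosh(a_t/2)\le e^{a_t^2/8}.$$
The negative square in Lemma 4.3(a) cancels this factor, so
$$\mathbb E\big(e^{(Z_{t+1}-Z_t-4q_t)/8}\mid\mathcal H_t\big)\le1.$$
Hence the expectation of $\exp\big(\frac18Z_t-\frac12\sum_{s<t}q_s\big)$ is nonincreasing in $t$. Since $Z_1=\|\mu\|^2\le n$, inequality (4) yields
$$\mathbb E\,e^{Z_t/8}\le e^{n/8}\,t^{n/2}\le t^n\qquad(t\ge2).$$
By Markov's inequality and (1),
$$\operatorname{Prob}(Z_t>\beta_t)\le t^ne^{-\beta_t/8}\le\delta/t^2.$$
These probabilities sum to less than $\delta$ over $t\ge2$. $\square$

## 5 Lower Bound Analysis

By conditioning on its internal randomness, we may assume that the algorithm is deterministic. The following lemma says that the regret of a round can be small only if much regret has already been incurred. We set $R_0=0$.

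**Lemma 5.1.** *For every $t\ge1$,*
$$\frac12-\mathbb Er_t\ \le\ \frac{4}{\sqrt3\,n}\sqrt{\mathbb Er_t\cdot\mathbb ER_{t-1}}.$$

*Proof of Theorem 3.3.* Put $R=\mathbb ER_T$, and note that
$$\sum_{t\le T}\mathbb Er_t\,\mathbb ER_{t-1}=\sum_{s<t\le T}\mathbb Er_s\,\mathbb Er_t\le R^2/2.$$
Summing Lemma 5.1 over $t$ and applying Cauchy–Schwarz gives
$$\frac T2-R\ \le\ \frac4{\sqrt3\,n}\sqrt{\frac{TR^2}2}=\frac{\sqrt{8T/3}}{n}\,R.$$
This rearranges to the stated bound. If $T\ge n^2/11$, its denominator is at most $2(\sqrt{11}+\sqrt{8/3})\sqrt T<10\sqrt T$. Otherwise the denominator is less than $3n$. $\square$

For $T\ge n^2/25$ the denominator is less than $14\sqrt T$, which gives the constant mentioned in Section 1.2.

*Proof of Lemma 5.1.* Write the $i$th pair of coordinates of $\mu$ as $-\frac1n(\cos\theta_i,\sin\theta_i)$, so that $\theta$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^{n/2}$. Write the $i$th pair of $x_s$ as $(\cos\phi_{si},\sin\phi_{si})$. The mean cost and the regret in round $s$ are
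$$m_s=-\frac1n\sum_i\cos(\theta_i-\phi_{si})\in\big[-\tfrac12,\tfrac12\big],\qquad r_s=\frac12+m_s.$$

Fixing the outcomes $\ell=(\ell_1,\dots,\ell_{t-1})$ fixes $x_1,\dots,x_t$. All derivatives below are taken in $\theta$ with $\ell$ held fixed. Differentiating, and using $\sin^2\alpha\le2(1-\cos\alpha)$, we find
$$\sum_i\partial_i^2m_s=\frac12-r_s,\qquad\|\nabla m_s\|^2=\frac1{n^2}\sum_i\sin^2(\theta_i-\phi_{si})\le\frac2n\,r_s.\tag{5}$$

Given $\theta$, the outcomes $\ell$ have probability $p_\ell(\theta)=\prod_{s<t}\frac12(1+\ell_sm_s)>0$. Let
$$S=\nabla\ln p_\ell=\sum_{s<t}\frac{\ell_s}{1+\ell_sm_s}\,\nabla m_s.$$
Given $\theta$ and $\ell_1,\dots,\ell_{s-1}$, the coefficient $\ell_s/(1+\ell_sm_s)$ has mean $0$ and second moment $1/(1-m_s^2)\le4/3$. The summands of $S$ are therefore orthogonal in $L^2$, and (5) gives
$$\mathbb E\|S\|^2\le\frac8{3n}\,\mathbb ER_{t-1}.\tag{6}$$

Now integrate by parts against the uniform probability measure $d\theta$. By periodicity there are no boundary terms, so
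$$\frac12-\mathbb Er_t=\sum_\ell\int p_\ell\sum_i\partial_i^2m_t\,d\theta=-\sum_\ell\int\nabla p_\ell\cdot\nabla m_t\,d\theta=-\mathbb E(S\cdot\nabla m_t).$$
By Cauchy–Schwarz, (5) and (6), the last expression is at most $\big(\frac8{3n}\mathbb ER_{t-1}\cdot\frac2n\mathbb Er_t\big)^{1/2}$. $\square$

## Appendix

## 6 Extremal Decisions

The proof of Theorem 3.1, here and in DHK, requires the algorithm to play extremal points. This section explains why we treat that as a tie-breaking convention.

**An extremal minimizer exists.** The function $x\mapsto\min_{\nu\in B_t}\nu\cdot x$ is continuous and concave. Among its minimizers on $D$, choose one of greatest Euclidean norm. If it were a proper convex combination of other points of $D$, concavity would make all of them minimizers. One of them would have greater norm, a contradiction.

**Arbitrary tie-breaking does not suffice.** Take $D=[0,1]$, noiseless costs $\mu x$ with $0<\mu\le1$, and $\beta_t$ as in (2). Then $\Delta=\mu$. The algorithm's objective is linear in $x$, and its slope has the sign of $\mu^2h(A_t)-\beta_t$, where $h(A)=(A-1)^2/A$.

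Since $h(t)/\beta_t\to\infty$, there are arbitrarily large $\tau$ at which this ratio exceeds all its earlier values. Fix such a $\tau$ and set $\mu^2=\beta_\tau/h(\tau)$. The algorithm plays $1$ before round $\tau$, and in round $\tau$ all decisions tie.

The tie persists if each $x_t$, for $t\ge\tau$, is chosen so that $h(A_t+x_t^2)=\beta_{t+1}/\mu^2$. Because $3/4\le h'\le1$ on $[2,\infty)$, this choice has
$$x_t^2=\Theta\Big(\frac{\beta_{t+1}-\beta_t}{\mu^2}\Big)=\Theta\Big(\frac{\tau}{\ln^2\tau}\cdot\frac{\ln t}{t}\Big).$$
It therefore lies in $D$ when $\tau$ is large. It incurs $r_t=\Theta(\sqrt{(\ln t)/t})$, so $R_T=\Omega(\sqrt T)$ despite the positive gap. Theorem 3.2 holds however ties are broken.
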